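# The One-Inclusion Graph Algorithm is Exactly Optimal in Dimension One, and Within $O(1/m^2)$ of Optimal in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $p(d,m)$ be the smallest mistake probability that can be guaranteed after $m$ random examples for every concept class of VC-dimension $d$. Li, Long and Srinivasan proved that $p(d,m)=(1-o(1))d/m$, with a relative error term that decays more slowly than $1/\log m$. We prove that $p(d,m)\ge d/(m+2d)$ for all $d$ and $m$. Together with a known upper bound, this gives the exact value $p(1,m)=1/(m+2)$, and gives $p(d,m)=d/m-\Theta(1/m^2)$ for every fixed $d$. We also find the second-order term for $d=1$ when the learner knows the distribution: the optimal bound is then $\frac1m\bigl(1-\frac{2+o(1)}{\log_2 m}\bigr)$. Finally, we show that when $d$ and $m/d$ are large, the hardest classes are not direct sums of classes of dimension one.

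**Key Words and Phrases:** Prediction model, One-Inclusion Graph Algorithm, Minimax lower bounds, Ramsey's theorem, VC-dimension.

## I INTRODUCTION

A learner in the prediction model [1] sees $m$ points drawn independently from an unknown distribution $D$, labeled by an unknown member $f$ of a known class $\mathcal F$. It must then guess the label of one more point drawn from $D$. We write $p(d,m)$ for the best bound on the probability of a wrong guess that is achievable for all classes of VC-dimension $d$. We write $q(d,m)\le p(d,m)$ for the same quantity when the learner is told $D$. Formal definitions are in Section II.

Haussler, Littlestone and Warmuth [1] introduced the One-Inclusion Graph Algorithm to prove $p(d,m)\le d/(m+1)$, and they used half-intervals to match this within a factor of 2. Li, Long and Srinivasan [2] removed that factor asymptotically. Using paths in trees under a fixed distribution, they showed for $m\ge 8d$ that

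$$p(d,m)\ \ge\ q(d,m)\ \ge\ \frac dm\left(1-O\left(\frac{(\log\log(m/d))^2}{\log(m/d)}\right)\right).\tag{1}$$

Rubinstein, Bartlett and Rubinstein [3] later sharpened the upper bound, and their result implies $p(d,m)\le d/(m+2)$. Subsequent work has largely concerned high-probability guarantees, up to constant factors [4, 5]. We know of no published improvement of the error term in (1).

In this paper we show that, for all $d\ge1$ and $m\ge0$,

$$\frac{d}{m+2d}\ \le\ p(d,m)\ \le\ \frac d{m+2}.\tag{2}$$

The relative error in (1) thus becomes $O(d/m)$. The two sides of (2) coincide for $d=1$, and for every fixed $d$ they give $p(d,m)=d/m-\Theta(1/m^2)$.

Our hard class for $d=1$ is again the class of half-intervals, but we let the distribution depend on the algorithm. Ramsey's theorem supplies a set of points on which the algorithm essentially uses only the order of its inputs, and we support $D$ on that set. This use of Ramsey's theorem is familiar from decision tree complexity [6] and from private learning of thresholds [7]. A statistical counterpart is the theorem of Yu and Chow [8] that the best order-invariant estimator of a distribution function is minimax.

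Letting $D$ depend on the algorithm is necessary. In Section IV we prove that

$$q(1,m)=\frac1m\left(1-\frac{2+o(1)}{\log m}\right),\qquad q(d,m)\ge\frac dm\left(1-\frac{2+o(1)}{\log (m/d)}\right),$$

where $\log$ is to base 2. This improves (1) in its own fixed-distribution setting, with the best possible constant for $d=1$. The lower bound refines the tree construction of [2] by giving the levels unequal weights. (For the effect of knowing $D$ on particular classes, such as half-intervals, see [9].)

As in [1, 2], these bounds are extended from dimension 1 to dimension $d$ by a direct sum. In Section V we go beyond direct sums by letting the $d$ coordinates share trees. This divides the relative error $O(d/m)$ by a further factor of order $\log\min\{d,m/d\}$. We do not determine the exact dependence of the second-order term on $d$.

## II PRELIMINARIES

Let $\mathcal F$ be a class of $\{0,1\}$-valued functions on a countable domain. Its VC-dimension is the largest size of a set on which it realizes all labelings. An *input* consists of $m$ labeled examples and one unlabeled test point. An *algorithm* $A$ assigns to each input a probability of predicting 1. Let $\mathrm{err}(A,f,D)$ be the probability that $A$ mispredicts the label of the test point, when all $m+1$ points are drawn independently from $D$ and labeled by $f$. Define

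$$p(\mathcal F,m)=\inf_A\,\sup_{D}\,\sup_{f\in\mathcal F}\mathrm{err}(A,f,D),\qquad q(\mathcal F,m)=\sup_D\,\inf_A\,\sup_{f\in\mathcal F}\mathrm{err}(A,f,D).$$

Let $p(d,m)$ and $q(d,m)$ be the suprema of these over classes of VC-dimension at most $d$. Requiring dimension exactly $d$ changes nothing, since one can add freely labeled points to the domain.

We write $\mathbb N=\{1,2,\dots\}$, $[B]=\{1,\dots,B\}$, $y_+=\max\{y,0\}$ and $\binom n{\le d}=\sum_{i\le d}\binom ni$. Implied constants are absolute unless $d$ is said to be fixed. We use two known results.

**Lemma 1 ([3])** *For $1\le d\le m+1$, the randomized One-Inclusion Graph Algorithm errs with probability at most $\binom m{\le d-1}\big/\binom{m+1}{\le d}$ on every class of VC-dimension at most $d$.*

This implies

$$p(d,m)\le \frac d{m+2}.\tag{3}$$

Indeed, (3) is trivial for $d>m+1$. Otherwise, with $n=m+1$,

$$n\binom{n-1}{\le d-1}=\sum_{i\le d}i\binom ni\le d\binom n{\le d}-\binom n{\le d-1},\qquad \frac{\binom n{\le d-1}}{\binom n{\le d}}\ge\frac{\binom n{d-1}}{\binom n{d-1}+\binom nd}=\frac d{n+1}.$$

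So the bound in Lemma 1 is at most $\frac1n\bigl(d-\frac d{n+1}\bigr)=\frac d{n+1}$.

**Lemma 2 (Ramsey [10])** *If the $n$-element subsets of $\mathbb N$ are colored with finitely many colors, then some infinite $H\subseteq\mathbb N$ has all its $n$-element subsets of the same color.*

In Sections IV and V we use samples of Poisson size. Fix $D$, a distribution of the target, and a set $Z$ of points. Let $R_Z(m)$ be the least probability, over all algorithms, that the test point lies in $Z$ and is mispredicted. Let $\widetilde R_Z(t)$ be the same quantity when the number of examples is Poisson with mean $t$. This is the Poisson average of $R_Z(\cdot)$.

Put $t_\pm=m\pm m^{2/3}$. An algorithm can discard examples, so $R_Z$ is non-increasing. The Chernoff bound for Poisson variables therefore gives, for large $m$,

$$\widetilde R_Z(t_+)-e^{-\Omega(m^{1/3})}\ \le\ R_Z(m)\ \le\ \widetilde R_Z(t_-)+e^{-\Omega(m^{1/3})}.\tag{4}$$

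## III THE LOWER BOUND

We first reduce to algorithms that use only order. The reduction is stated in enough generality for Section V.

Fix a finite set $Z$, an integer $B\ge1$, a family $\mathcal U$ of subsets of $[B]$, and a function $c_U:Z\to\{0,1\}$ for each $U\in\mathcal U$. For $I=\mathbb N$ or $I=(0,1)$, let $X_I=Z\cup([B]\times I)$. We call $\{j\}\times I$ the $j$th *leg*, and $y$ the *position* of the point $(j,y)$. The class $\mathcal F_I$ has one function for each $U\in\mathcal U$ and each choice of thresholds $\theta_j\in I$, $j\in U$. This function equals $c_U$ on $Z$, and it labels $(j,y)$ by 1 exactly when $j\in U$ and $y<\theta_j$. The uncountable domain $X_{(0,1)}$ is only a tool for the analysis.

Call an algorithm *rank-based* if it uses the positions in its input only through their relative order within each leg.

**Lemma 3** *Let $D$ be a distribution on $X_{(0,1)}$ that is uniform within each leg. Then*

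$$p(\mathcal F_{\mathbb N},m)\ \ge\ \inf_{A'\text{ rank-based}}\ \sup_{f\in\mathcal F_{(0,1)}}\mathrm{err}(A',f,D).$$

**Proof:** Fix an algorithm $A$ on $X_{\mathbb N}$ and $\epsilon>0$, and let $n=m+1$. Say that two inputs over $X_{\mathbb N}$ have the same *type* if one is obtained from the other by applying a single strictly increasing map to the positions that occur in it. There are finitely many types.

Let $J\subseteq\mathbb N$ have $n$ elements. If a type $\tau$ has $s$ distinct positions, let $\tau[J]$ be the input of that type whose positions are the $s$ smallest elements of $J$. Color $J$ by the vector $(\lfloor A(\tau[J])/\epsilon\rfloor)_\tau$, and let $H=\{u_1<u_2<\cdots\}$ be given by Lemma 2. Every input with positions in $H$ has the form $\tau[J]$ with $J\subseteq H$. Hence there are numbers $a_\tau\in[0,1]$ such that $A$ is within $\epsilon$ of $a_\tau$ on all inputs of type $\tau$ with positions in $H$.

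Define an algorithm $A'$ on $X_{(0,1)}$ as follows. It sorts the leg points $(j,y)$ of its input lexicographically and replaces their positions by their ranks. If the result has type $\tau$, it outputs $a_\tau$. This algorithm is rank-based.

For a large integer $\nu$, define $\phi:X_{(0,1)}\to X_{\mathbb N}$ to be the identity on $Z$, with

$$\phi(j,y)=\bigl(j,\ u_{(j-1)\nu+\lceil \nu y\rceil}\bigr).$$

Let $D'$ be the image of $D$ under $\phi$. Given $f\in\mathcal F_{(0,1)}$, obtain $f'\in\mathcal F_{\mathbb N}$ by keeping $U$ and applying $\phi$ to the thresholds.

Draw $n$ points from $D$. With probability at least $1-n^2/\nu$, the leg points among them have distinct images, and none has the same image as a threshold. In that case $f'$ labels the images as $f$ labels the original points, and the image input has the type computed by $A'$. Therefore

$$\mathrm{err}(A,f',D')\ge \mathrm{err}(A',f,D)-\epsilon-n^2/\nu .$$

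Take the supremum over $f$. Since $A$, $\epsilon$ and $\nu$ were arbitrary, the lemma follows. □

As in [11], we bound the supremum over targets by choosing the target at random. For $0<a\le1$, let $N$ be binomial with parameters $m$ and $a$, and define $\psi(a)=a\,\mathbf E\frac1{N+2}$. Since $\mathbf E\frac1{N+2}=\int_0^1(1-u)(1-au)^m\,du$, integration by parts gives

$$\psi(a)=\frac1{m+1}\left(1-\int_0^1(1-au)^{m+1}du\right)=\frac1{m+1}\left(1-\frac{1-(1-a)^{m+2}}{a(m+2)}\right).\tag{5}$$

**Lemma 4** *In the setting of Lemma 3, fix $U$ and choose the thresholds independently and uniformly from $(0,1)$. Suppose $j\in U$ and leg $j$ has probability $a$. Then, for any rank-based algorithm, the probability that the test point is on leg $j$ and is mispredicted is at least $\psi(a)$.*

**Proof:** Suppose the test point and exactly $N$ examples lie on leg $j$. Condition on which examples these are, on the relative order of these $N+1$ points, and on all points and thresholds off leg $j$.

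The $N+1$ positions and $\theta_j$ are independent and uniform before we condition on the order. So the number $k$ of these positions that are smaller than $\theta_j$ is conditionally uniform on $\{0,\dots,N+1\}$. Let the test point have the $r$th smallest position. The cases $k=r-1$ and $k=r$ look the same to a rank-based algorithm, and they give the test point opposite labels. The conditional probability of a mistake is therefore at least $1/(N+2)$. □

**Theorem 5** *For every $m\ge0$,*

$$p(1,m)=\frac1{m+2}.$$

**Proof:** Take $Z=\emptyset$, $B=1$ and $\mathcal U=\{\{1\}\}$, so that $\mathcal F_{\mathbb N}$ is the class of half-intervals of $\mathbb N$. Lemmas 3 and 4 give $p(1,m)\ge\psi(1)=1/(m+2)$. The reverse inequality is (3). □

**Theorem 6** *For all $d\ge1$ and $m\ge0$,*

$$\frac d{m+2d}\ \le\ d\,\psi(1/d)\ \le\ p(d,m)\ \le\ \frac d{m+2}.$$

*In particular, $p(d,m)=d/m-\Theta(1/m^2)$ for every fixed $d$.*

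**Proof:** Take $Z=\emptyset$, $B=d$ and $\mathcal U=\{[d]\}$. No two points on one leg are shattered, so $\mathcal F_{\mathbb N}$ has VC-dimension at most $d$. Give each leg probability $1/d$. By Lemmas 3 and 4 and Jensen's inequality,

$$p(d,m)\ge d\,\psi(1/d)=\mathbf E\frac1{N+2}\ge\frac1{m/d+2}.$$

The upper bound is (3). □

The hard class here does not depend on $m$. It is realized, for example, by the axis-parallel boxes in $\mathbb Z^k$, with the $2k$ half-axes as legs. Boxes have VC-dimension $d=2k$, so their optimal mistake probability also obeys both bounds in (2).

## IV LEARNING WITH A KNOWN DISTRIBUTION

**Theorem 7** *As $m/d\to\infty$, uniformly in $d$,*

$$q(d,m)\ge\frac dm\left(1-\frac{2+o(1)}{\log(m/d)}\right).$$

*For $d=1$ this is sharp: $q(1,m)=\frac1m\bigl(1-\frac{2+o(1)}{\log m}\bigr)$.*

Both directions come from an exact formula for the error of the Bayes-optimal algorithm on a tree.

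Let $T$ be a finite rooted tree, drawn with the root on top, whose edges have positive lengths summing to at most $t$. The edges are domain points, and edge $e$ has probability $D(e)=\mathrm{length}(e)/t$. For a vertex $v$, let $f_v$ be the indicator of the edges between $v$ and the root. The target on $T$ is $f_v$, where $v$ has distribution $\pi$. Any domain points outside $T$ have labels independent of $v$.

Draw a sample of Poisson size with mean $t$. Regard each edge as a line segment, and mark a uniformly random point of it each time it occurs in the sample. These marks, which we call *cuts*, form a Poisson process of rate 1 on $T$. They divide $T$ into connected *cells*. Two vertices label the sample identically if and only if they are in the same cell.

Attach an infinite ray above the root, with its own cuts at rate 1. Let $P_v$ be the infinite upward path from $v$, and let $s_1<s_2$ be the distances from $v$ to the first two cuts on $P_v$. Say that a vertex *survives* if the shortest path from it to $P_v$ contains no cut. For $s>0$, let $Q(s)$ be the $\pi$-mass of the surviving vertices that lie below the point of $P_v$ at distance $s$ from $v$.

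The function $Q$ is non-decreasing, with values in $(0,1]$. It depends only on $v$ and on the cuts off $P_v$, so $(s_1,s_2)$ is independent of $(v,Q)$. Define the *deficit*

$$\delta(T,\pi)=\mathbf E\left(2-\frac{Q(s_2)}{Q(s_1)}\right)_+ .$$

**Lemma 8** $\widetilde R_T(t)=(1-\delta(T,\pi))/t$.

**Proof:** Place the test point at a uniformly random location $x$ on its edge. It splits its cell into a lower part and an upper part, with $\pi$-masses $w^+(x)$ and $w^-(x)$. Within any other cell, all vertices agree on the label of $x$. Hence

$$t\,\widetilde R_T(t)=\int\mathbf E\min\{w^+(x),w^-(x)\}\,dx .$$

The integral may include the ray, where $w^-=0$.

Write the minimum as the sum of $\pi(v)\min\{1,w^-/w^+\}$ over the vertices $v$ of positive mass in the lower part. A vertex $v$ is in the lower part when $x$ lies on $P_v$, at some distance $s$, with no cut in between. This has probability $e^{-s}$. Given this event, $w^+=Q(s)$ and $w^++w^-=Q(s')$, where $s'$ locates the next cut on $P_v$. The difference $s'-s$ is exponential with mean 1 and is independent of $Q$. Integrating over $s$ gives

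$$t\,\widetilde R_T(t)=\mathbf E\min\left\{1,\ \frac{Q(s_2)}{Q(s_1)}-1\right\}=1-\delta(T,\pi).\qquad □$$

Let $T_h$ be the complete binary tree of height $h$ in which each edge from depth $k-1$ to depth $k$ has length $\ell_k=2\ln(1+1/k)$. We say that such an edge has *level* $k$, and that the ray has level 0. Since $\ell_k\le2/k$, the total length of $T_h$ is at most $2^{h+2}$. Let $\delta_h$ be its deficit when $\pi$ is uniform on the leaves.

**Lemma 9** *For $h\ge2$, $\ \delta_h\le 2/h+O(h^{-3/2}\log h)$.*

**Proof:** A path descending from depth $i$ to depth $i'$ has no cut with probability $\bigl(\frac{i+1}{i'+1}\bigr)^2$. So the first cut on $P_v$ has level $k$ with probability $(2k+1)/(h+1)^2$, for $0\le k\le h$. For $k\ge1$, the first two cuts both have level $k$ with probability

$$\frac{(k+1)^2}{(h+1)^2}\bigl(1-e^{-\ell_k}(1+\ell_k)\bigr)=\frac{2k+1-k^2\ell_k}{(h+1)^2}\le\frac2{(h+1)^2},$$

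using $\ln(1+y)\ge y-y^2/2$. The variable $\Lambda=(2-Q(s_2)/Q(s_1))_+$ is at most 1. Outcomes in which the two cuts have the same level therefore contribute at most $(2h+1)/(h+1)^2\le2/h$ to $\delta_h=\mathbf E\Lambda$.

For the other outcomes we need some moments. Let $Y_k$ be the number of surviving leaves below the sibling of the level-$k$ edge of $P_v$. The $Y_k$ are independent, with means

$$\mu_k=2^{h-k}k^2/(h+1)^2 .$$

Choose two leaves independently and uniformly below that sibling. The number of edges shared by their paths to $P_v$ is stochastically at most a variable that takes each value $r\ge1$ with probability $2^{-r}$. If they share $r$ edges, the probability that both survive is $(1+r/k)^2$ times the product of their individual survival probabilities. Since

$$\sum_{r\ge1}2^{-r}(1+r/k)^2=1+\frac4k+\frac6{k^2}\le1+\frac{10}k,\tag{6}$$

we obtain $\mathbf{Var}\,Y_k\le10\mu_k^2/k$.

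On the level-$k$ edge of $P_v$, the function $2^hQ$ equals $Q_k=1+\sum_{k<i\le h}Y_i$. Extend the formula for $\mu_i$ to $i>h$, and note that $\sum_{i>h}\mu_i\ge1$. Then (6) gives

$$\mathbf EQ_k\le\sum_{r\ge1}\mu_{k+r}\le(1+10/k)\mu_k,\qquad \mathbf{Var}\,Q_k\le\frac{10}k\sum_{r\ge1}\mu_{k+r}^2=O(\mu_k^2/k).$$

Now condition on the first cut having level $k\ge1$. If the second has level $k-r$ with $r\ge1$, then

$$\Lambda=\left(1-\frac{Y_k+Y_{k-1}+\dots+Y_{k-r+1}}{Q_k}\right)_+ .$$

The levels of the two cuts are independent of the $Y_i$. Put $r_0=\lceil2\log k\rceil+3$, and suppose $k$ is large enough that $r_0+1\le k/2$. There are two cases.

(i) $1\le r\le r_0+1$. This has probability at most $\sum_{r=1}^{r_0+1}\ell_{k-r}=O((\log k)/k)$. Here

$$\Lambda\le(1-Y_k/Q_k)_+\le(1-Y_k/\mu_k)_++(Q_k/\mu_k-1)_+,$$

and the right side has mean $O(k^{-1/2})$ by the moment bounds.

(ii) $r\ge r_0+2$. The numerator now includes $Y_{k-r_0}$ and $Y_{k-r_0-1}$, each of which has mean at least $2k^2\mu_k$. So $\Lambda=0$ unless either $Q_k>k^2\mu_k$, or both of these variables are below half their means. The first event has probability $O(k^{-2})$ by Markov's inequality. So does the second, by Chebyshev's inequality and independence.

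The conditional contribution of $r\ge1$ is thus $O(k^{-3/2}\log(2k))$. This bound also holds, trivially, for the finitely many small $k$ that were excluded. Multiplying by $(2k+1)/(h+1)^2$ and summing over $k$ gives $O(h^{-3/2}\log h)$. □

The next lemma shows that no tree does asymptotically better.

**Lemma 10** *As $t\to\infty$, every tree $T$ of total length at most $t$ and every $\pi$ satisfy $\delta(T,\pi)\ge(2-o(1))/\log t$, where the $o(1)$ term depends only on $t$.*

**Proof:** Let $\gamma_1=1$ and $\gamma_{k+1}=1-e^{-\gamma_k}$. This sequence decreases to 0, and $1/\gamma_{k+1}-1/\gamma_k\to1/2$. Hence $\gamma_k=(2+o(1))/k$.

We claim that if a half-line is partitioned into at most $k$ intervals, then the first two points of a rate-1 Poisson process lie in the same interval with probability at least $\gamma_k$. This is clear for a single interval. Given at most $k+1$ intervals, the first of finite length $\ell$, induction bounds the probability from below by

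$$1-e^{-\ell}(1+\ell)+e^{-\ell}\gamma_k=1-e^{-\ell}(1+\ell-\gamma_k)\ge1-e^{-\gamma_k}.$$

This proves the claim.

Let $J=\lceil\log((t+1)\log t)\rceil$ and $s_0=\inf\{s>0:Q(s)>2^{-J}\}$, which may be infinite. Observe that $Q(s_1)$ is the $\pi$-mass of the cell containing $v$. The expected number of cells of $T$ is at most $t+1$, so

$$\mathbf{Pr}(s_1\le s_0)=\mathbf{Pr}\bigl(Q(s_1)\le2^{-J}\bigr)\le(t+1)2^{-J}\le1/\log t .$$

Let $\alpha$ be uniform on $[0,1)$ and independent of everything else, and put $\lambda(s)=\lfloor\alpha-\log Q(s)\rfloor$. Since $\log y\ge y-1$ on $[1,2]$,

$$\mathbf{Pr}_\alpha\bigl(\lambda(s_1)=\lambda(s_2)\bigr)=\left(1-\log\frac{Q(s_2)}{Q(s_1)}\right)_+\le\left(2-\frac{Q(s_2)}{Q(s_1)}\right)_+ .$$

On $(s_0,\infty)$ the function $\lambda$ is monotone with values in $\{0,\dots,J\}$, so its level sets form at most $J+1$ intervals. Conditioned on $Q$, $\alpha$ and the event $s_1>s_0$, the cuts on $P_v$ beyond $s_0$ still form a rate-1 Poisson process. The claim now gives

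$$\delta(T,\pi)\ge\mathbf{Pr}\bigl(\lambda(s_1)=\lambda(s_2)\bigr)\ge\left(1-\frac1{\log t}\right)\gamma_{J+1}=\frac{2-o(1)}{\log t}.\qquad □$$

**Proof of Theorem 7:** For the lower bound, let $h=\lfloor\log(m/d)\rfloor-2$ and take $d$ disjoint copies of $T_h$. Their total length is at most $m$. Give each edge probability equal to its length divided by $t_+$, and put the remaining probability on a point that is always labeled 0. A target consists of one root-to-leaf path in each copy, so the VC-dimension is at most $d$. Choose the $d$ leaves independently and uniformly. By Lemma 8 and (4),

$$q(d,m)\ge\frac{d(1-\delta_h)}{t_+}-e^{-\Omega(m^{1/3})}.$$

The lower bound follows from Lemma 9.

For the upper bound, fix $D$ and a class $\mathcal F$ of VC-dimension at most 1. Let $Z$ be a finite subset of the support of $D$ with $D(Z)\ge1-m^{-2}$. An algorithm can ignore examples outside $Z$, and test points outside $Z$ cost at most $m^{-2}$. So we may replace $\mathcal F$ by its restriction to $Z$, extended by zero. This class is finite. By the minimax theorem for finite games, it suffices to bound $R_Z(m)$ for every distribution of the target.

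We recall the standard tree representation of such a class (see [12]). Adding a fixed member to all members modulo 2, we may assume that $\mathcal F$ contains the zero function. No pair of points is shattered, so any two of the sets $\mathcal F_x=\{f\in\mathcal F:f(x)=1\}$ are nested or disjoint. Disregard points with $\mathcal F_x=\emptyset$, and merge points with equal sets by adding their probabilities. The remaining sets, ordered by inclusion under the root $\mathcal F$, form a tree. Identify $x$ with the edge above $\mathcal F_x$. Then each $f\in\mathcal F$ equals $f_v$, where $v$ is the smallest set in the tree that contains $f$.

Give edge $x$ length $t_-D(x)$. Lemmas 8 and 10, with (4), yield

$$R_Z(m)\le\frac1{t_-}\left(1-\frac{2-o(1)}{\log t_-}\right)+e^{-\Omega(m^{1/3})}=\frac1m\left(1-\frac{2-o(1)}{\log m}\right).\qquad □$$

## V BEYOND DIRECT SUMS

The bound $d\,\psi(1/d)$ in Theorem 6 is the best that a direct sum can give. Indeed, suppose the domain splits into $d$ parts, on each of which $\mathcal F$ has VC-dimension at most 1. Run the algorithm of Lemma 1 separately in each part. If the parts have probabilities $a_1,\dots,a_d$, the mistake probability is at most $\sum_i\psi(a_i)$, where $\psi(0)=0$. By (5), $\psi$ is concave. So for $m\ge d$,

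$$p(\mathcal F,m)\le d\,\psi(1/d)=\frac d{m+1}\bigl(1-\Theta(d/m)\bigr).$$

The loss $\Theta(d/m)$ comes from legs that receive no positive example. We recover most of it by attaching the legs to the trees of Section IV. When a leg has no positive example, the learner does not know that the target uses it, and is then likely to err on the tree above it.

**Theorem 11** *Let $m\ge d\ge1$ and $K=\min\{d,m/d\}$. Then*

$$p(d,m)\ge\frac d{m+1}\left(1-O\left(\frac{d}{m\log(2K)}\right)\right).$$

**Proof:** By Theorem 6, we may assume that $K$ exceeds a large absolute constant. Set

$$h=\left\lfloor\tfrac14\log K\right\rfloor,\qquad g=4^h,\qquad b=8^h,\qquad B=b\lceil2d/b\rceil .$$

Since $b\le d$, we have $2d\le B\le3d$.

*The class.* Take $B/b$ disjoint copies of $T_h$ and attach $g$ legs to every leaf, for $B$ legs in all. In the setting of Section III, let $Z$ consist of the edges of these trees and one extra point $z_0$. Let $\mathcal U$ consist of all $d$-element subsets of $[B]$. Put $c_U(z_0)=0$, and let $c_U(e)$ be the parity of the number of legs of $U$ attached below the edge $e$.

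The *path* $(j,\theta)$ is the indicator of the set consisting of the tree edges above leg $j$ and the points $(j,y)$ with $y<\theta$. Each target is a sum of $d$ paths modulo 2. On a set of $d+1$ points, a path is either zero or determined by the last of these points that it visits on its way from the root. So paths have at most $d+1$ nonzero restrictions to the set, and targets have at most $\binom{d+1}{\le d}<2^{d+1}$ restrictions. Thus $\mathcal F_{\mathbb N}$ has VC-dimension at most $d$.

*The distribution and the target.* Let $t=t_+$. On $X_{(0,1)}$, give each leg probability $a=1/(2B)$, spread uniformly. Give each tree edge probability equal to its length divided by $t$. The trees have total probability at most $(B/b)2^{h+2}/t\le12d/m\le1/2$. Put the remaining probability on $z_0$.

Choose a uniformly random sequence of distinct legs $j_1,\dots,j_d$, with independent uniform thresholds. Call $(j_i,\theta_{j_i})$ *path $i$*. By Lemma 4 and (5), a rank-based algorithm makes a mistake on a leg with probability at least

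$$d\,\psi(a)\ge\frac d{m+1}-\frac d{am^2}.\tag{7}$$

We will show that

$$R_Z(m)\ge\frac d{am^2}\bigl(1-O(1/h)\bigr).\tag{8}$$

Since $1/a\le6d$, the sum of (7) and (8) is $\frac d{m+1}-O\bigl(\frac{d^2}{m^2h}\bigr)$. The theorem then follows from Lemma 3.

*Proof of (8).* Take a sample of Poisson size with mean $t$, and let $L=at\ge K/6$. Let $\xi_j$ be the smallest position of an example on leg $j$, or 1 if there is none. The $\xi_j$ are independent. Each is the minimum of 1 and an exponential variable of rate $L$, so

$$\rho:=\mathbf E\xi_j=\frac{1-e^{-L}}L,\qquad \mathbf E\xi_j^2\le\frac2{L^2}\le3\rho^2 .$$

Call path $i$ *hidden* if $\theta_{j_i}\le\xi_{j_i}$, so that its leg has no positive example. For a tree $T$ and $i\in[d]$, let $\mathcal E(T,i)$ be the event that the test point is an edge of $T$ and that path $i$ is the unique hidden path passing through $T$. These events are pairwise disjoint.

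Fix $T$ and $i$. Let $\mathcal C$ consist of the other $d-1$ paths and all unlabeled sample points other than edges of $T$. Call a leg *free* if none of those $d-1$ paths uses it. There are $F=B-d+1\ge B/2$ free legs. Given $\mathcal C$, the probability that path $i$ is hidden and passes through a given leaf $v$ of $T$ is

$$W_v=\frac1F\sum_{j\text{ attached to }v}\mathbf 1\{j\text{ is free}\}\,\xi_j .$$

The free legs form a uniformly random $F$-element set, independent of the $\xi_j$. So the summands have non-positive pairwise covariances, and

$$\mathbf EW_v=\frac{g\rho}B,\qquad\mathbf{Var}\,W_v\le\frac{3g\rho^2}{FB}\le\frac6g\,(\mathbf EW_v)^2 .$$

Let $\omega=(1-1/h)g\rho/B$. Let $G$ be the event that $W_v\ge\omega$ for every leaf $v$ of $T$, and that none of the other $d-1$ paths both is hidden and passes through $T$. This event is determined by $\mathcal C$. By Chebyshev's inequality, the union bound and $K\ge16^h$,

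$$\mathbf{Pr}(\text{not }G)\le2^h\cdot\frac{6h^2}g+\frac{d\,b\,\rho}B\le(6h^2+3)2^{-h}=O(1/h).$$

Now fix an algorithm and a value of $\mathcal C$ for which $G$ holds. Suppose path $i$ is hidden and passes through the leaf $v$ of $T$. Then it vanishes on all examples outside $T$, so the labels of those examples are determined by $\mathcal C$. On $T$, the target is the sum modulo 2 of $f_v$ and a function determined by $\mathcal C$. Moreover, the sample points in $T$ and the test point are independent of $\mathcal C$ and of path $i$.

The algorithm therefore induces an algorithm for the problem of Lemma 8 on $T_h$, and the induced algorithm does not depend on $v$. Let $e_v$ be its probability of making a mistake on a test point in $T$ when the target is $f_v$. Lemma 8 gives $\sum_ve_v\ge2^h(1-\delta_h)/t$. Hence

$$\mathbf{Pr}\bigl(\text{mistake}\wedge\mathcal E(T,i)\mid\mathcal C\bigr)=\sum_vW_ve_v\ge\frac{\omega\,2^h(1-\delta_h)}t .$$

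Average over $\mathcal C$ and sum over the $dB/b$ pairs $(T,i)$. Since $2^hg=b$, and $\delta_h=O(1/h)$ by Lemma 9, we get

$$\widetilde R_Z(t)\ge\frac{d\rho}t\bigl(1-O(1/h)\bigr)=\frac d{at^2}\bigl(1-O(1/h)\bigr).$$

Finally, $t=m(1+m^{-1/3})$, $h\le\log m$ and $d/a\ge1$. So (4) turns this bound into (8). □

For $m\ge d^2$, Theorem 11 and (3) place $m^2\bigl(d/m-p(d,m)\bigr)$ between $\Omega(d)$ and $O(d^2/\log(2d))$. Its exact order of growth in $d$ remains open.
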